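# On the Elicitation of Tail Risk from Forecasters Who Are Not Risk Neutral

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk measure is elicitable if reporting it minimizes an expected score. This presumes that the forecaster is risk neutral toward the score. We ask what can be elicited when the forecaster instead minimizes a Choquet integral of the score with a continuous distortion function. Losses are bounded, and scores are deterministic, Borel and locally bounded in the outcome. The main result is that Value-at-Risk is the only monotone, law-invariant, translation-equivariant and positively homogeneous risk measure that is elicitable under two strictly increasing distortions that are neither equal nor dual. We also determine, for every continuous distortion, all the elicitable distortion risk measures. For a strictly increasing distortion they are Value-at-Risk, the forecaster's own risk measure, and its dual. The risk-neutral case is the theorem of Kou and Peng (2016).

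## 1 Introduction

This paper examines how the elicitability of a risk measure depends on the risk attitude of the person who reports it. The question arises whenever a forecast error carries a penalty, for example when a regulator charges a bank for the outcome of a backtest.

Kou and Peng (2016) combine two decision-theoretic requirements. The first is that the risk measure satisfies axioms derived from the Choquet expected utility of Schmeidler (1989). The second is that it minimizes an expected score (Osband 1985, Gneiting 2011). They prove that only the mean and Value-at-Risk (VaR), which includes median shortfall, meet both. The two requirements describe different agents, however: the loss is assessed by a Choquet integral, while the score is assessed by an expectation. What can be elicited if the score is also assessed by a Choquet integral?

We give two answers. First, within a class that contains all distortion risk measures and all law-invariant coherent risk measures, only VaR can be elicited under two strictly increasing continuous distortions that are neither equal nor dual. No comonotonicity axiom is imposed on the risk measure. Second, we list all pairs consisting of a continuous distortion and a distortion risk measure that is elicitable under it. The list shows that the two cases in the theorem of Kou and Peng have different origins. The mean appears because it is the risk measure of a risk-neutral forecaster. VaR appears for every strictly increasing distortion.

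Existing characterizations of elicitable risk measures assume expected scores and rest on the convexity of level sets; see Weber (2006), Bellini and Bignozzi (2015), Wang and Ziegel (2015), Ziegel (2016) and Wang and Wei (2020). In particular, Liu and Wang (2021) characterize VaR by elicitability together with a tail axiom. Level sets need not be convex in our setting, so a different method is required.

Another literature studies probability reports by agents who are not risk neutral (Offerman et al. 2009, Chambers, Healy and Lambert 2019, Liu and Saona 2026). Kothiyal, Spinu and Wakker (2011) and Carvalho (2015) show that suitable scores reveal the decision weights of a rank-dependent agent. Our score for the forecaster's own risk measure uses their idea. Schlag and van der Weele (2013) prove impossibility results for one deterministic score that must serve all risk preferences. We allow the score to depend on the forecaster.

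Mafusalov and Uryasev (2016), Mao and Cai (2018) and Righi, Müller and Moresco (2022) study the statistics obtained by minimizing nonlinear functionals of specified families of scores. Bailie and Derr (2025) study worst-case expected scores for properties of sets of distributions. Our contribution is the converse for a single distribution: we determine what can be obtained when the score is arbitrary.

Section 2 states the results, Section 3 applies them to the Basel risk measures, and Section 4 comments on the assumptions. The proofs are in the appendices.

## 2 Main Results

### 2.1 Axioms and Representation

Losses are bounded random variables on an atomless probability space. We consider real-valued risk measures $\rho$ with the following properties.

**Axiom R1.** Monotonicity: $\rho(X)\le\rho(X')$ if $X\le X'$.

**Axiom R2.** Law invariance: $\rho(X)$ depends only on the distribution $F$ of $X$. We also write $\rho(F)$.

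**Axiom R3.** Equivariance: $\rho(cX+m)=c\rho(X)+m$ for $c\ge0$ and $m\in\mathbb R$.

Let $g_\rho(u)$ be the value of $\rho$ at a Bernoulli$(u)$ loss.

A *distortion* is a nondecreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. It defines the risk measure
$$\rho_h(X)=\int_0^\infty h(P(X>t))\,dt+\int_{-\infty}^0\big(h(P(X>t))-1\big)\,dt .$$
Its *dual* is $\bar h(u)=1-h(1-u)$, and $\rho_{\bar h}(X)=-\rho_h(-X)$. By Lemma 2.1 of Kou and Peng (2016), these are exactly the risk measures that satisfy their Axioms A1–A5 with scale $s=1$.

**Example 2.1.** For $\alpha\in(0,1]$, $\mathrm{VaR}_\alpha(X)=\inf\{x:P(X\le x)\ge\alpha\}$ has distortion $1_{\{u>1-\alpha\}}$. Median shortfall is $\mathrm{MS}_\alpha=\mathrm{VaR}_{(1+\alpha)/2}$. For $\alpha<1$, expected shortfall $\mathrm{ES}_\alpha$ has distortion $\min\{u/(1-\alpha),1\}$.

**Example 2.2.** The expectile at level $p\in(0,1)$ minimizes $E[p((X-x)^+)^2+(1-p)((X-x)^-)^2]$. It satisfies R1–R3, with $g_\rho(u)=pu/(pu+(1-p)(1-u))$. It is a distortion risk measure only for $p=1/2$.

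### 2.2 Elicitability under a Risk Attitude

An *attitude* is a continuous distortion. A *score* is a function $S:\mathbb R^2\to\mathbb R$ such that each $S(x,\cdot)$ is Borel and bounded on bounded sets. Nothing is assumed about its dependence on the report $x$.

**Definition 2.1.** A risk measure $\rho$ is *elicitable under the attitude $h$* if there is a score $S$ such that, for every bounded $X$,
$$\rho(X)=\min\Big(\operatorname*{arg\,min}_{x\in\mathbb R}\ \rho_h\big(S(x,X)\big)\Big).$$

For $h(u)=u$ this is the definition of Kou and Peng. Local boundedness then follows from their requirement that expected scores be finite. A continuous, strictly increasing utility from $\mathbb R$ onto $\mathbb R$ can be absorbed into $S$. The definition therefore also covers rank-dependent utility (Quiggin 1982).

### 2.3 The Two Characterizations

**Theorem 2.1.** *Let $\rho$ satisfy Axioms R1–R3.*

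*(a) Let $h_1,h_2$ be strictly increasing attitudes with $h_2\notin\{h_1,\bar h_1\}$. Then $\rho$ is elicitable under both if and only if $\rho=\mathrm{VaR}_\alpha$ for some $\alpha\in(0,1]$.*

*(b) Suppose $g_\rho(0+)=0$ and $g_\rho(u)>0$ for all $u>0$. If $\rho$ is elicitable under attitudes $h_1$ and $h_2$, strictly increasing or not, then $h_2\in\{h_1,\bar h_1\}$.*

*Proof.* See Appendix B. ∎

By (b), the mean and the expectiles are elicitable under no attitude other than risk neutrality.

**Theorem 2.2.** *Let $h$ be an attitude and let $g$ be any distortion. Then $\rho=\rho_g$ is elicitable under $h$ if and only if one of the following holds.*

*(i) $g=h$ or $g=\bar h$.*

*(ii) $\rho=\mathrm{VaR}_\alpha$ with $\alpha\in(0,1]$, and either $h(u)>h(1-\alpha)$ for all $u>1-\alpha$, or $h(u)<h(\alpha)$ for all $u<\alpha$.*

*(iii) $\rho=(1-\theta)\mathrm{VaR}_\alpha+\theta\,\mathrm{VaR}_{\alpha'}$ with $0<\theta<1$ and $0<\alpha<\alpha'<1$, and $\rho_h=\mathrm{ES}_{\alpha'-\alpha}$.*

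*(iv) $\rho=(1-\theta)\mathrm{VaR}_\alpha+\theta\,\mathrm{VaR}_1$ with $0<\theta<1$ and $0<\alpha<1$, $h$ is strictly increasing on $[0,\alpha]$, and $h(\alpha)=1$.*

*Proof.* See Appendix C. ∎

For strictly increasing $h$, only $\rho_h$, $\rho_{\bar h}$ and the $\mathrm{VaR}_\alpha$ remain. Taking $h(u)=u$ recovers Theorem 2.1 of Kou and Peng for bounded losses. The sufficiency of (iii) for $\theta=1/2$ and $\alpha+\alpha'=1$ is known from Mafusalov and Uryasev (2016).

The main difficulty is that the forecaster's weights depend on how the score ranks the outcomes. This ranking is arbitrary and changes with the report. The proof has three steps.

1. We obtain a first-order condition, without derivatives, at all but countably many reports.
2. We apply it to two-point distributions. Either $g_\rho$ takes at most one value in $(0,1)$, or the log-odds of $g_\rho$ and of $h$ or $\bar h$ are affinely related on an interval.
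3. In the second case, we split an atom in two and show that the response of $\rho$ reveals the attitude. The first case is settled with three- and four-point distributions.

## 3 Application to the Basel Risk Measures

Consider a bank that minimizes $\mathrm{ES}_{97.5\%}$ of its backtesting penalty, so that $h(u)=\min\{40u,1\}$. By Theorem 2.2, the distortion risk measures that it can be induced to report are exactly:

- $\mathrm{ES}_{97.5\%}$ and its dual;
- $\mathrm{VaR}_\alpha$ for $\alpha>97.5\%$ or $0<\alpha\le2.5\%$;
- the proper weighted averages of two VaRs whose levels in $(0,1]$ differ by $97.5\%$.

The list contains $\mathrm{VaR}_{99\%}$ and $\mathrm{MS}_{97.5\%}$. It contains neither the mean nor $\mathrm{ES}_{99\%}$.

Expected shortfall can thus be elicited on its own, but only when the bank evaluates penalties by that same expected shortfall or its dual. Median shortfall can be elicited under every strictly increasing attitude. Under such an attitude, the score $(y-x)^++cx$ with $0\le c<1$ elicits VaR at level $1-h^{-1}(c)$. The regulator needs to know only one value of $h$, and an error in that value changes only the confidence level.

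## 4 Comments

(i) Positive homogeneity cannot be dropped from Theorem 2.1(a). Consider
$$\rho(X)=\inf\{x:P(X>x)+P(X>x-1)\le1\}.$$
It is monotone, law invariant and translation equivariant. It is not a VaR, since it equals $1$ when $X$ is uniform on $\{0,2\}$. For $S(x,y)=(y-x)^++(y-x+1)^++x$, the objective is convex with right derivative $1-h(P(X>x))-h(P(X>x-1))$. Hence $S$ elicits $\rho$ under every strictly increasing attitude with $h=\bar h$.

(ii) Strict monotonicity cannot be dropped from Theorem 2.1(a), by Theorem 2.2(iv). The exception for dual attitudes is needed, by Theorem 2.2(i).

(iii) Scores are deterministic here. Paying a bounded score in lottery tickets can neutralize risk attitudes (Schlag and van der Weele 2013), and our impossibility results do not apply to such schemes. Discontinuous attitudes, such as the median of the score, are not covered.

## Appendix A. Preliminary Lemmas

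Throughout, $\rho$ satisfies R1–R3 and $S$ elicits $\rho$ under $h$. Write $g=g_\rho$, with $g(0-)=0$ and $g(1+)=1$, and let $L(x,F)=\rho_h(S(x,X))$ for $X\sim F$.

For $a<b$, let $F_u=(1-u)\delta_a+u\delta_b$, so that $\rho(F_u)=a+(b-a)g(u)$. The *ratio* of a triple is $r(a,x,b)=(x-a)/(b-a)$. We write $\lambda(t)=t/(1-t)$.

For a finite $Y\subset\mathbb R$, define, within the simplex of distributions on $Y$,
$$\Gamma_x(Y)=\operatorname{cl}\{\rho\le x\}\cap\operatorname{cl}\{\rho\ge x\}.$$
This set increases with $Y$. It meets every connected set that meets both $\{\rho\le x\}$ and $\{\rho\ge x\}$. For $a\le x\le b$,
$$F_u\in\Gamma_x(\{a,b\})\iff g(u-)\le r(a,x,b)\le g(u+).\tag{1}$$
For $r\in(0,1)$, let $q(r)=\inf\{u:g(u)\ge r\}$. The function $q$ is nondecreasing and left-continuous, and $u=q(r)$ satisfies the inequalities in (1).

**Lemma A.1.** *(a) If $F\in\Gamma_x(Y)$, then $x$ minimizes $L(\cdot,F)$. (b) The function $g$ is left-continuous. (c) If $g$ takes no value in $(0,1)$, then $\rho=\mathrm{VaR}_\alpha$ for some $\alpha\in(0,1]$.*

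*Proof.* (a) Take $F_n^\pm\to F$ on $Y$ with $\rho(F_n^-)\le x\le\rho(F_n^+)$. Realize these distributions as $X_n^\pm$ and $X$ by applying their quantile functions to one uniform variable. Then $P(X_n^\pm\ne X)\to0$.

By R1 and R3, $\rho$ is continuous in the supremum norm, so some convex combination $X_n$ of $X_n^-$ and $X_n^+$ has $\rho(X_n)=x$. The $X_n$ are uniformly bounded and $P(X_n\ne X)\to0$. Since $S(z,\cdot)$ is locally bounded and $h$ is uniformly continuous, $\rho_h(S(z,X_n))\to L(z,F)$ for each $z$. The optimality of $x$ passes to the limit.

(b) Take $a=0$ and $b=1$. By (1) and (a), $g(u-)$ minimizes $L(\cdot,F_u)$. The smallest minimizer is $g(u)$, so $g(u-)=g(u)$.

(c) By (b), $g(u)=1_{\{u>1-\alpha\}}$ for some $\alpha\in(0,1]$. Let $|X|<K$ and $v=\mathrm{VaR}_\alpha(X)$. For $-K<t<v$,
$$-K+(t+K)1_{\{X>t\}}\le X\le v+(K-v)1_{\{X>v\}}.$$
Hence $t\le\rho(X)\le v$. Let $t\uparrow v$. ∎

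**For the rest of this appendix, $g$ takes a value in $(0,1)$.**

**Lemma A.2.** *For each $y$, $S(\cdot,y)$ is strictly decreasing on $(-\infty,y)$ and nondecreasing on $[y,\infty)$.*

*Proof.* Fix $w$ with $\theta=g(w)\in(0,1)$. Let $a\le x<x'<b$ satisfy $r(a,x',b)=\theta$. With $\sigma(x)=S(x,b)-S(x,a)$,
$$L(x,F_u)=S(x,a)+h(u)\sigma(x)^+-\bar h(u)\sigma(x)^-.\tag{2}$$
Put $d=S(x,\cdot)-S(x',\cdot)$. By (2),
$$D(u):=L(x,F_u)-L(x',F_u)=d(a)+m(u)\big(d(b)-d(a)\big),$$
where $m$ is a fixed convex combination of $h$ and $\bar h$.

Since $\rho(F_w)=x'>x$, we have $D(w)>0$. Some $u\le w$ has $F_u\in\Gamma_x(\{a,b\})$, and then $D(u)\le0$. As $m$ is nondecreasing, $d(b)>d(a)$. Therefore $d(a)\le D(u)\le0$ and $d(b)\ge D(w)>0$.

Given $a\le x<x'$, a suitable $b$ always exists. This proves the second assertion. Given $x<x'<b$, a suitable $a$ exists if $x'-x\le\lambda(\theta)(b-x')$. Subdividing $[x,x']$ proves the first. ∎

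Thus $\sigma$ is strictly decreasing on $(a,b)$. Let $\xi(a,b)\in[a,b]$ be the point with $\sigma>0$ on $(a,\xi)$ and $\sigma<0$ on $(\xi,b)$. A triple $a<x<b$ has *type $+$* if $x<\xi(a,b)$ and *type $-$* if $x>\xi(a,b)$. Put $k=h$ for type $+$ and $k=\bar h$ for type $-$. Then
$$L(x,F_u)=(1-k(u))S(x,a)+k(u)S(x,b).\tag{3}$$
If the triple has ratio $r$, then $k(q(r))<1$. Otherwise, by (3) and Lemma A.2, a slightly larger report would beat $x$ at $F_{q(r)}$, contrary to Lemma A.1.

A listing $y_1,\dots,y_n$ of $Y$ is *compatible* with $x$ if $S(x,y_1)\ge\dots\ge S(x,y_n)$. Let $t_j=F\{y_1,\dots,y_j\}$, $t_0=0$, and $\pi_F(y_j)=h(t_j)-h(t_{j-1})$. Then $L(x,F)=\sum_yS(x,y)\pi_F(y)$. The next lemma is a derivative-free form of the first-order principle of Osband (1985).

**Lemma A.3.** *For all but countably many $x<\max Y$, and every compatible listing, there is a nonzero $V\in\mathbb R^Y$ with*
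$$\sum_yV(y)\pi_F(y)=0\quad\text{for all }F\in\Gamma_x(Y).\tag{4}$$
*If $a,b\in Y$ and $(a,x,b)$ has a type and ratio $r$, then*
$$V(a)=-\lambda\big(k(q(r))\big)V(b).\tag{5}$$

*Proof.* Fix one of the finitely many listings. Let $K_x$ be the convex cone generated by $\{\pi_F:F\in\Gamma_x(Y)\}$. Suppose the listing is compatible with two different reports $x,x'<\max Y$. The vector $S(x,\cdot)-S(x',\cdot)$ is nonzero by Lemma A.2. By Lemma A.1, it is nonpositive on $K_x$ and nonnegative on $K_{x'}$ as a linear functional.

The cones therefore have disjoint interiors, so only countably many have an interior point. Each of the others lies in a hyperplane through the origin, which gives (4). Taking $F=F_{q(r)}$ gives (5). ∎

By Denjoy's theorem, a Borel function is approximately continuous almost everywhere. Let $E$ be the set of points at which $S(x,\cdot)$ is approximately continuous for every rational $x$. Its complement is null.

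Let $r_-$ and $r_+$ be the infimum and supremum of $r(a,\xi(a,b),b)$ over $a<b$ in $E$, and put
$$I_+=(0,r_+),\qquad I_-=(r_-,1).$$
Then $I_\pm$ is the set of ratios of triples of type $\pm$ with endpoints in $E$.

Every such triple $(a_0,x_0,b_0)$ lies in a *block* $A\times J\times B$ of triples of the same type. Here $J$ is an open interval, and $A,B\subset E$ are measurable with density one at $a_0$ and $b_0$ respectively. To see this, choose a rational $x_1$ between $x_0$ and $\xi(a_0,b_0)$. By approximate continuity, $S(x_1,b)-S(x_1,a)$ has constant sign on such a product $A\times B$. Shrink the sets and apply Lemma A.2.

Call $I_\pm$ *active* if $g$ takes a value in it.

**Lemma A.4.** *Let $I\in\{I_+,I_-\}$ be active, with corresponding $k\in\{h,\bar h\}$. There are $C,\gamma>0$ with the following property. If $r\in I$ and $g(u-)\le r\le g(u+)$, then $g$ is continuous at $u$, $g(u)=r$, and*
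$$\lambda(k(u))=C\lambda(r)^\gamma.\tag{6}$$
*In particular, $g$ takes every value in $I$.*

*Proof.* For $r\in I$ and $z=\log\lambda(r)$, put $\omega(z)=\lambda(k(q(r)))$. This function is finite, nondecreasing and left-continuous.

First, $\omega$ is not constant. Let $g(w)=r_0\in I$, and take a triple $(a_0,x_0,b_0)$ of this type with ratio $r_0$. Let $x<x_0$ be close to $x_0$, with ratio $r$. By (3), $L(x,F_u)-L(x_0,F_u)$ is an increasing affine function of $k(u)$. It is nonpositive at $u=q(r)$ and positive at $u=w$. Hence $k(q(r))<k(w)\le k(q(r'))$ for $r'>r_0$.

Next, take any $r_0\in I$ and a block around a triple $(a_0,x_0,b_0)$ with that ratio. For distinct $a_1,a_2\in A$ and distinct $b_1,b_2\in B$, set
$$z_{ij}=\log(x-a_i)-\log(b_j-x).$$
Apply Lemma A.3 to these four points. By (5), $(V(b_1),V(b_2))$ is a nonzero solution of $\omega(z_{i1})V(b_1)=\omega(z_{i2})V(b_2)$, $i=1,2$. Therefore
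$$\omega(z_{11})\omega(z_{22})=\omega(z_{12})\omega(z_{21})\tag{7}$$
for all but countably many $x\in J$. By left-continuity, (7) holds at $x=x_0$.

The sets $A'=\log(x_0-A)$ and $B'=\log(B-x_0)$ have density one at two points whose difference is $z_0=\log\lambda(r_0)$. So, for all $z$ near $z_0$ and all small $\delta>0$, there is an $s$ with $s,s+\delta\in A'$ and $s-z,s-z+\delta\in B'$. Then (7) gives
$$\omega(z)^2=\omega(z-\delta)\,\omega(z+\delta).$$

If $\omega$ had a zero, this identity would fail just to the right of the supremum of its zeros. Thus $\log\omega$ is monotone and satisfies Jensen's equation locally, so it is affine. This proves $\omega(z)=Ce^{\gamma z}$ with $C,\gamma>0$.

Consequently $k\circ q$ is continuous and strictly increasing on $I$. Let $r\in I$ and $g(u-)\le r\le g(u+)$. Since $q$ is constant on $(g(u-),g(u+))$, that interval is empty. So $g$ is continuous at $u$ and $g(u)=r$. Finally, $q(r)\le u\le q(r')$ for $r'>r$, which gives $k(u)=k(q(r))$. ∎

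Since $r_-\le r_+$, the union $I_+\cup I_-$ omits at most one point of $(0,1)$. There are therefore two cases.

- **Active case.** Some $I_\pm$ is active, and $g$ takes infinitely many values.
- **Two-step case.** The only value of $g$ in $(0,1)$ is $\theta=r_-=r_+$. By left-continuity, there are $0\le u_0<u_1<1$ with
$$g(u)=\theta1_{\{u>u_0\}}+(1-\theta)1_{\{u>u_1\}}.\tag{8}$$
Moreover, $\xi(a,b)=(1-\theta)a+\theta b$ for all $a<b$ in $E$.

For the active case, define
$$M_1(u,t)=\frac{\bar k(t)}{1-k(u)},\qquad M_2(u,t)=\frac{k(u+t)-k(u)}{1-k(u)}.$$

**Lemma A.5.** *Take a block around $(a_0,x_0,b)$ whose type has an active interval $I$. Let $a_n<a_n'$ be points of $A$, both tending to $a_0$. Put $Y_n=\{a_n,a_n',b\}$ and*
$$G_n(v,t)=t\delta_{a_n}+(1-v-t)\delta_{a_n'}+v\delta_b.$$
*For all but countably many $x\in J$, the following statements hold.*

*(a) There is exactly one $u$ with $g(u)=r(a_0,x,b)$.*

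*(b) For $t\in[0,1-u)$ and large $n$, there is a smallest $u_n$ with $G_n(u_n,t)\in\Gamma_x(Y_n)$. The function $g$ is continuous at $u_n$, and $u_n\to u$.*

*(c) Define $m_n(t)$ by*
$$(1-g(u_n))\big[m_n(t)a_n+(1-m_n(t))a_n'\big]+g(u_n)b=x.\tag{9}$$
*There are $j_n\in\{1,2\}$, independent of $t$, such that $m_n(t)-M_{j_n}(u,t)\to0$.*

*Proof.* Exclude the exceptional reports of Lemma A.3 for every $Y_n$. Also exclude the countably many $x$ whose ratio is a value taken by $g$ on a nondegenerate interval. Then (a) follows from Lemma A.4.

We have $\rho(G_n(0,t))\le a_n'<x$. Since $g(1-t)>g(u)$, we also have $\rho(G_n(1-t,t))>x$ for large $n$. So $u_n$ exists. By monotonicity, on the whole simplex,
$$a_n+(b-a_n)g(v)\le\rho(G_n(v,t'))\le a_n'+(b-a_n')g(v).$$
Hence $[g(u_n-),g(u_n+)]$ meets $[r(a_n',x,b),r(a_n,x,b)]$, which is a subset of $I$. By Lemma A.4, $g$ is continuous at $u_n$ and $g(u_n)$ lies in the latter interval. This gives (b), and also $m_n(t)\in[0,1]$.

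Fix a listing of $Y_n$ compatible with $x$. The point $b$ is at one end and has weight $k(u_n)$. The weight of $a_n$ is $(1-k(u_n))M_{j_n}(u_n,t)$, where $j_n=1$ if $a_n$ is at the other end and $j_n=2$ if it is in the middle.

Applying (4) and (6) on the edges $\{a,b\}$ gives
$$V(a)=-C\Big(\frac{x-a}{b-x}\Big)^\gamma V(b),\qquad a\in\{a_n,a_n'\}.$$
In particular $V(b)\ne0$. Now apply (4) at $G_n(u_n,t)$ and use (6) and (9). With $m=m_n(t)$ and $M=M_{j_n}(u_n,t)$, we obtain
$$\big[m(x-a_n)+(1-m)(x-a_n')\big]^\gamma=M(x-a_n)^\gamma+(1-M)(x-a_n')^\gamma.$$
Taylor's theorem gives $m-M=O(a_n'-a_n)$. The continuity of $k$ now proves (c). ∎

**Reflection.** Replace $\rho(X)$ by $-\rho(-X)$ and $S(x,y)$ by $S(-x,-y)$, keeping $h$. Then $g$ becomes $\bar g$, the two types are exchanged, an interval $I$ becomes $1-I$, and its function $k$ becomes $\bar k$. The rule for breaking ties is reversed. However, the existence of blocks, relation (4) for $\min Y<x<\max Y$, and the conclusion of Lemma A.4 are all preserved. The proof of Lemma A.5 uses no other consequence of elicitability, so that lemma also holds after reflection.

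For the two-step case, let $N(y)=\theta y^++(1-\theta)y^-$. Choose $a_1<a_2<0<b_2<b_1$ in $E$ with
$$N(b_1)>N(a_1)>N(b_2)>N(a_2).$$
Then $\xi(a_i,b_j)=N(b_j)-N(a_i)$. For $x$ near $0$, the triple $(a_1,x,b_2)$ has type $-$ and $q(r)=u_1$. The other three triples have type $+$ and $q(r)=u_0$. The compatible listing is thus $b_1,a_1,b_2,a_2$. Put $\tau=h(u_0)<1$ and $\tau'=\bar h(u_1)<1$.

**Lemma A.6.** *In the two-step case, the following hold for all but countably many $x$ near $0$.*

*(a) If $F\in\Gamma_x(\{a_1,a_2,b_2\})$ has masses $t$ at $a_1$ and $u$ at $b_2$, then*
$$\frac{h(t+u)-\tau}{1-\tau}=\frac{h(t)}{1-\tau'}.\tag{10}$$

*(b) If $\tau>0$ and $F\in\Gamma_x(\{a_1,a_2,b_1,b_2\})$ has cumulative masses $t_1,t_2,t_3$ along the listing, then*
$$h(t_1)-h(t_2)+h(t_3)=\tau.\tag{11}$$

*Proof.* In (a), relation (5) makes $(V(a_1),V(b_2),V(a_2))$ proportional to $(-\lambda(\tau'),1,-\lambda(\tau))$. In (b), applying (5) to the three triples of type $+$ shows that, up to a factor, $V=1-\tau$ at $b_1,b_2$ and $V=-\tau$ at $a_1,a_2$. Substitute in (4). ∎

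We also use the following form of Cauchy's equation. If $\phi$ is continuous and $\phi(s+t)=\phi(s)+\phi(t)$ on $[0,c]\times[0,c']$, with $c,c'>0$, then $\phi$ is linear on $[0,c+c']$.

## Appendix B. Proof of Theorem 2.1

*Part (b).* Let $S_i$ elicit $\rho$ under $h_i$. Choose $a_0<b$ in the sets $E$ of both scores.

For each score, the triple $(a_0,x_0,b)$ has one fixed type for all $x_0$ sufficiently close to $a_0$. Denote the corresponding function by $k_i\in\{h_i,\bar h_i\}$. The corresponding interval has left endpoint $0$. It is active because $g$ takes arbitrarily small positive values.

Intersect the two blocks and apply Lemma A.5 to both scores with the same sequences. The numbers $u$ and $m_n(t)$ depend only on $\rho$ and the chosen points. Pass to a subsequence on which both indices $j_n$ are constant. We obtain reports $x$ arbitrarily close to $a_0$, and indices $j,j'$, such that
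$$M_j^{(1)}(u,t)=M_{j'}^{(2)}(u,t)\quad\text{for all }t\in[0,1-u),$$
where the superscript indicates $k_1$ or $k_2$.

Let $x\downarrow a_0$ along a sequence with $j,j'$ fixed. Then $g(u)\to0$, so $u\to0$. Since $M_1(0,t)=\bar k(t)$ and $M_2(0,t)=k(t)$, we conclude that $h_2\in\{h_1,\bar h_1\}$.

By reflection, the same conclusion holds if $\bar g(0+)=0<\bar g(u)$ for all $u>0$.

*Part (a).* Sufficiency follows from the score for case (ii) in Appendix C. For necessity, suppose that $\rho$ is elicitable under both attitudes and is not a VaR. By Lemma A.1, $g$ takes a value in $(0,1)$. We show that $h_2\in\{h_1,\bar h_1\}$.

*Active case.* Suppose $I_+$ is active for $S_1$. Then $g$ takes all small positive values, so $g(0+)=0$. By (6), $h_1(q(r))\to0$ as $r\downarrow0$. Since $h_1$ is strictly increasing, $q(r)\to0$, and therefore $g(u)>0$ for $u>0$. Part (b) applies. If $I_-$ is active, its reflected form applies.

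*Two-step case.* Suppose first that $u_0=0$. Given $a<x$, choose $b$ with $r(a,x,b)<\theta$. By (1) and Lemma A.1, $x$ minimizes $S_1(\cdot,a)$. Thus $S_1(\cdot,a)$ is constant on $(a,\infty)$. By Lemma A.2 and the strict monotonicity of $h_1$, the objective at $F_{u_1}$ is then strictly decreasing on $(a,b)$. This is impossible because $\rho(F_{u_1})\in(a,b)$.

Hence $u_0>0$ and $\tau_i=h_i(u_0)\in(0,1)$. Choose the four points and the report $x$ of Lemma A.6 to serve both scores. Let $\Phi_i$ be the left side of (11) for $h_i$.

For $h_1$, the map $F\mapsto\pi_F$ is a homeomorphism of the simplex, and $\Phi_1=\pi_F(b_1)+\pi_F(b_2)$. So $\{\Phi_1>\tau_1\}$ and $\{\Phi_1<\tau_1\}$ are connected. By (11), they miss $\Gamma_x$. They contain $\delta_{b_1}$ and $\delta_{a_1}$ respectively, so $\rho>x$ on the first and $\rho<x$ on the second. Every point with $\Phi_1=\tau_1$ lies in the closure of both. It therefore belongs to $\Gamma_x$ and satisfies $\Phi_2=\tau_2$.

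Let $\phi=h_2\circ h_1^{-1}$. Taking $(h_1(t_1),h_1(t_2),h_1(t_3))=(s,s+t,\tau_1+t)$ gives
$$\phi(s)-\phi(s+t)+\phi(\tau_1+t)=\tau_2,\qquad 0\le s\le\tau_1,\quad 0\le t\le1-\tau_1.$$
Subtracting the case $s=0$ gives $\phi(s+t)=\phi(s)+\phi(t)$. Hence $\phi$ is the identity and $h_1=h_2$. ∎

## Appendix C. Proof of Theorem 2.2

### C.1 Sufficiency

*Case (i).* For $S(x,y)=e^{-x}(y-x-1)$, the objective is $e^{-x}(\rho_h(X)-x-1)$. Its unique minimizer is $\rho_h(X)$. Likewise, $S(x,y)=e^x(x-y-1)$ elicits $\rho_{\bar h}$.

*Case (ii).* Under the first condition, take $S(x,y)=(y-x)^++h(1-\alpha)x$. The objective is convex, with right derivative $h(1-\alpha)-h(P(X>x))$. Under the second, take $S(x,y)=(x-y)^+-h(\alpha)x$. The objective is convex, with right derivative $h(P(X\le x))-h(\alpha)$. In each case the derivative is nonnegative exactly when $P(X\le x)\ge\alpha$.

*Case (iii).* Let $\beta=1-\alpha'+\alpha$ and $N(y)=\theta y^++(1-\theta)y^-$. Take
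$$S(x,y)=N(y-x)+(\theta-\alpha/\beta)x.$$
For $Z\ge0$, Rockafellar and Uryasev (2002) give $\beta\,\mathrm{ES}_{1-\beta}(Z)=\min_{t\ge0}\{\beta t+E(Z-t)^+\}$. Substitute $z=x-t/(1-\theta)$ and $z'=x+t/\theta$. Then $\beta L(x,F)$ is the minimum of
$$(1-\theta)\big[E(z-X)^+-\alpha z\big]+\theta\big[E(X-z')^++(1-\alpha')z'\big]$$
over $z\le z'$ with $(1-\theta)z+\theta z'=x$. The smallest minimizers of the two brackets are $\mathrm{VaR}_\alpha(X)\le\mathrm{VaR}_{\alpha'}(X)$. So the smallest optimal report is $\rho(X)$.

*Case (iv).* Take
$$S(x,y)=\max\Big\{-y,\ \frac{\theta y-x}{1-\theta}\Big\},$$
and let $v=\mathrm{VaR}_\alpha(X)$. For every $x$, $L(x,F)\ge\rho_h(-X)$.

If $x\ge\rho(X)$, then $S(x,X)\le\max\{-X,-v\}$ almost surely. Since $P(X\le v)\ge\alpha$ and $h(\alpha)=1$, it follows that $L(x,F)=\rho_h(-X)$.

If $x<\rho(X)$, the interval of $t$ with $-v<t<(\theta\,\mathrm{VaR}_1(X)-x)/(1-\theta)$ is nonempty. On it, $P(-X>t)<\alpha$ and $P(S(x,X)>t)>P(-X>t)$. As $h$ is strictly increasing on $[0,\alpha]$, we get $L(x,F)>\rho_h(-X)$.

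### C.2 Necessity

Let $\rho=\rho_g$ be elicitable under $h$. Note that $g_\rho=g$.

*The function $g$ takes no value in $(0,1)$.* By Lemma A.1, $\rho=\mathrm{VaR}_\alpha$. If both conditions in (ii) fail, some $u>1-\alpha$ has $h(u)=h(1-\alpha)$ and $\bar h(u)=\bar h(1-\alpha)$. By (2), $F_u$ and $F_{1-\alpha}$ then have the same objective. They have different VaRs, a contradiction. So (ii) holds.

*Active case.* Suppose first that an active interval $I$ has left endpoint $0$. Let $u_0=\sup\{u:g(u)=0\}$. By Lemma A.4, $g(u_0)=k(u_0)=0$ and $k(u)>0$ for $u>u_0$.

In Lemma A.5 we now have
$$\rho(G_n(v,t))=a_n'-(a_n'-a_n)\bar g(t)+(b-a_n')g(v).$$
If $\bar g$ is continuous at $t$, then $\rho$ is continuous on the simplex at $G_n(u_n,t)$, and so equals $x$ there. Comparing with (9) gives $m_n(t)=\bar g(t)/(1-g(u_n))$. Hence, for one index $j$,
$$\frac{\bar g(t)}{1-g(u)}=M_j(u,t)$$
at all continuity points $t<1-u$ of $\bar g$.

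This holds for points $u$ with $g(u)>0$ arbitrarily small. Let $u\downarrow u_0$ along a sequence with $j$ fixed. Since $\bar g$ is monotone and $k$ is continuous, we obtain
$$g=k\qquad\text{or}\qquad\bar g(t)=k(\min\{u_0+t,1\})\ \text{ for all }t\in[0,1].$$
If $u_0=0$, the second alternative says $g=\bar k$. We have proved:

> **(L)** If an active interval has left endpoint $0$, then $g$ is continuous. Moreover, either $g\in\{h,\bar h\}$, or $g$ vanishes near $0$ and $\bar g$ does not.

Reflection gives:

> **(R)** If an active interval has right endpoint $1$, then $g$ is continuous. Moreover, either $g\in\{h,\bar h\}$, or $\bar g$ vanishes near $0$ and $g$ does not.

At least one of these applies, so $g$ is continuous. Every nonempty $I_\pm$ is then active. Since $r_-\le r_+$, both (L) and (R) apply. Their second alternatives are incompatible, so (i) holds.

*Two-step case.* By (8), $\rho=(1-\theta)\mathrm{VaR}_\alpha+\theta\,\mathrm{VaR}_{\alpha'}$ with $\alpha=1-u_1$ and $\alpha'=1-u_0$. Fix $x$ as in Lemma A.6, so that
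$$(1-\theta)a_1+\theta b_2<x<(1-\theta)a_2+\theta b_2.$$

Consider distributions with masses $t$, $u$, $1-t-u$ at $a_1$, $b_2$, $a_2$. We have $\rho>x$ if $u>u_0$ and $t<\alpha$, and $\rho<x$ otherwise. So (10) holds on the two segments
$$\{t=\alpha,\ u_0\le u\le u_1\}\qquad\text{and}\qquad\{0\le t\le\alpha,\ u=u_0\}.$$
The first shows that $h$ is constant on $[\beta,1]$, where $\beta=\alpha+u_0$. Thus $h(\beta)=1$.

Suppose $u_0>0$. If $\tau=0$, then $h=0$ on $[0,u_0]$, and the second segment gives $h(t+u_0)=h(t)/(1-\tau')$ for $t\le\alpha$. By induction $h(\beta)=0$, a contradiction. So $\tau>0$.

For $0\le s\le u_0$ and $0\le t<\alpha$, put masses $s$, $t$, $u_0-s$ at $b_1$, $a_1$, $b_2$, and the rest at $a_2$. This distribution has $\rho\le a_2<x$. Moving any small mass from $a_2$ to $b_2$ gives $\rho>x$. It therefore lies in $\Gamma_x$, and (11) yields
$$h(s)-h(s+t)+h(u_0+t)=\tau.$$
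Subtracting the case $s=0$ and using continuity gives $h(s+t)=h(s)+h(t)$ on $[0,u_0]\times[0,\alpha]$. Hence $h(u)=\min\{u/\beta,1\}$. Since $1-\beta=\alpha'-\alpha$, (iii) holds.

Finally, suppose $u_0=0$, so that $\alpha'=1$ and $h(\alpha)=1$. If $h$ is not strictly increasing on $[0,\alpha]$, there are $t\ge0$ and $0<u\le1-\alpha$ with $t+u\le\alpha$ and $h(t+u)=h(t)$. Let $F$ have masses $t$, $u$, $1-t-u$ at $a_1$, $b_2$, $a_2$. Then $x'=\rho(F)>x$, and
$$L(x,F)=h(t)S(x,a_1)+(1-h(t))S(x,a_2).$$

To bound $L(x',F)$ from below, replace each $S(x',a_i)$ by $S(x,a_i)$, as Lemma A.2 permits. Also lower the score of $b_2$ until it is ranked last, where its weight is $1-h(1-u)=0$. The resulting value is $L(x,F)$. Thus $L(x',F)\ge L(x,F)$, although $x'$ is the smallest minimizer and $x<x'$. This contradiction proves (iv). ∎
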